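# Community Detectability of Normalized Laplacian Spectral Clustering beyond Positive Definite Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral graph clustering (SGC) runs K-means on the $K$ smallest eigenvectors of the normalized graph Laplacian. Existing perturbation analyses cover this method under a stochastic block model whose block matrix $P$ is positive definite. For general $P$, Chen and Wu stated that the method is correct if and only if $\theta=\sum_{j=2}^K(1-\lambda_j)$ is positive. We show that this condition is insufficient for every $K\ge3$, and we replace it by sharp conditions valid from dense graphs down to polylogarithmic degrees. With row normalization, for almost every $P$, SGC labels every node correctly if $P$ is positive definite and mislabels a positive fraction of the nodes otherwise. "Almost every" cannot be replaced by "every". Without row normalization, SGC has a sharp threshold at $\chi=1$ for a variational parameter $\chi$, and it succeeds on an open set of indefinite matrices.

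## I. Introduction

Community detection asks for a partition of a graph into groups of nodes that connect in similar ways. A standard method is spectral graph clustering (SGC) with the normalized Laplacian [2], and a standard test bed is the stochastic block model (SBM) [3]. Chen and Wu [1] asked for which block matrices $P$ this method is correct. Their Theorem 1 asserts, for dense graphs and arbitrary $P$, that it is correct exactly when $\theta>0$.

Other work has reached much sparser graphs (Sec. IV), but it treats embeddings built from outlier eigenvectors. The $K$ smallest Laplacian eigenvectors are all outliers only when $P$ is positive definite. If $P$ has $r<K$ positive eigenvalues, then $K-r$ of these eigenvectors come from the edge of the noise spectrum. They have the same norm as the informative ones and cannot be treated as a small perturbation. We determine what K-means does with them. Our contributions are as follows.

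- **A necessary and sufficient condition with row normalization.** For almost every $P$, SGC is correct if and only if $P$ is positive definite. The condition can be tested with the single eigenvalue $\lambda_K$ (Theorem 1).
- **A sharp threshold without row normalization.** For every $P$, SGC succeeds when $\chi>1$ and fails when $\chi<1$. We bound $\chi$ in closed form on both sides (Theorem 2).
- **Separating examples.** Both methods can fail when $\theta$ has a positive limit. Row normalization can turn exact recovery into failure. Without it, no function of the limits of $\lambda_1,\dots,\lambda_K$ decides success (Corollary 1).

## II. General Framework

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|X\|_2^2=\mathbb E|X|^2$. Convergence in $W_2$ means weak convergence together with convergence of second moments. The positive constants $c,C$ do not depend on $n$.

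### B. Preliminaries

**Stochastic block model.** Fix $K\ge2$ and an irreducible symmetric matrix $P\in[0,1)^{K\times K}$. Node $i$ has label $g_i$. Community $V_k$ has $n_k$ nodes, with $n_k/n\to\rho_k>0$. Distinct nodes $i,j$ are joined independently with probability $\alpha_nP_{g_ig_j}$, where $0<\alpha_n\le1$ and

$$\alpha_n\to\alpha\in[0,1],\qquad d:=n\alpha_n\ge(\log n)^{130}.$$

The dense setting of [1] is $\alpha_n=1$. We have not optimized the exponent.

**Spectral graph clustering.** Let $A$ and $D$ be the adjacency and degree matrices. Let $L_{\mathcal N}=I-D^{-1/2}AD^{-1/2}$ have eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and any orthonormal eigenvectors $y_j$, with $y_1\propto D^{1/2}\mathbf 1$ positive. Two methods are considered in [1].

- **SGC-N** scales the rows of $\widetilde Y=[y_1\cdots y_K]$ to unit length and applies K-means. This is Algorithm 1 of [1], due to [2].
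- **SGC-U** applies K-means to the unscaled rows of $Y=[y_2\cdots y_K]$. This is the method analyzed in the proof of [1, Theorem 1].

K-means returns a global minimizer of its objective. Any minimizer is a *fixed point*, meaning that each row is assigned to a nearest cluster centroid.

### C. Problem Formulation

Let $\mathrm{err}_n$ be the number of mislabeled nodes, minimized over permutations of the labels. A method

- is *exact* if almost surely $\mathrm{err}_n=0$ for all large $n$;
- is *almost exact* if almost surely $\mathrm{err}_n/n\to0$;
- *fails* if almost surely $\liminf \mathrm{err}_n/n>0$.

We want to read the outcome from $(P,\rho,\alpha)$.

## III. Theoretical Foundation: Normalized Graph Laplacian and General Block Matrices

### A. Signal and Noise Parameters

**Signal.** Put

$$a_k=\sum_lP_{kl}\rho_l,\qquad M_{kl}=P_{kl}\sqrt{\frac{\rho_k\rho_l}{a_ka_l}}.$$

The eigenvalues of $M$ are $1=\mu_1>\mu_2\ge\dots\ge\mu_K$. The matrices $M$ and $P$ are congruent, so they have the same number $r$ of positive eigenvalues. Let the columns of $U\in\mathbb R^{K\times r}$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_r$, the first one positive. Let $v_k\in\mathbb R^r$ be row $k$ of $U$ divided by $\sqrt{\rho_k}$; note that $v_k\neq0$. Let $v_k'$ be $v_k$ without its first coordinate.

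**Noise.** Put

$$s_{kl}=\frac{P_{kl}(1-\alpha P_{kl})}{a_ka_l},\qquad (Sx)_k=\sum_ls_{kl}\rho_lx_l .$$

**Lemma 1** (edge parameters). *There are unique $\tau>0$ and $m,w\in(0,\infty)^K$ such that, for all $k$,*

$$\frac1{m_k}+(Sm)_k=\tau,\qquad w_k=m_k^2(Sw)_k,\qquad \sum_l\rho_lw_l=1. \tag{1}$$

*They depend real-analytically on $(P,\rho,\alpha)$. For every $x\in(0,\infty)^K$,*

$$\sum_k\rho_kw_k\Big(\frac1{x_k}+(Sx)_k-\tau\Big)=\sum_k\rho_kw_k\frac{(x_k-m_k)^2}{x_km_k^2}. \tag{2}$$

*Proof.* See Appendix A. ∎

Set $\sigma_k=\sqrt{w_k}$. Throughout, $g$ is a random label with law $\rho$, and $Z\sim N(0,I_{K-r})$ is independent of $g$.

### B. Theoretical Guarantees on Community Detectability

The next two lemmas reduce SGC to a clustering problem for a Gaussian mixture.

**Lemma 2** (limit of the embedding). *The following holds almost surely. The graph is connected for large $n$. We have $1-\lambda_j\to\mu_j$ for $j\le r$, and $\sqrt d(1-\lambda_j)\to\tau$ for $r<j\le K$. There are orthogonal matrices $O_n$ fixing $e_1$ such that row $i$ of $\sqrt n\,\widetilde Y$ is $(O_n\hat v_i,z_i)\in\mathbb R^r\times\mathbb R^{K-r}$, where:*

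*(a) $\max_i|\hat v_i-v_{g_i}|\to0$;*

*(b) the empirical law of $(z_i)_{i\in V_k}$ converges in $W_2$ to the law of $\sigma_kZ$;*

*(c) if $P$ is invertible, then $n^{-1}\sum_{i\in V_k}z_i=O(d^{-1/2})$.*

*Proof.* See Appendix B. ∎

Given a random pair $(g,X)$, a *labeling* is any random variable $J\in\{1,\dots,K\}$ jointly distributed with it. A labeling is *optimal* if it minimizes $\mathrm{cost}(J)=\|X-\mathbb E[X|J]\|_2^2$.

**Lemma 3** (K-means in the limit). *Let the empirical law of $(g_i,X_i)_{i\le n}$ converge in $W_2$ to the law of $(g,X)$, and apply K-means to the points $X_i$. If every optimal labeling is a permutation of $g$, then $\mathrm{err}_n/n\to0$. If $g$ is not optimal, then $\liminf\mathrm{err}_n/n>0$.*

*Proof.* This is a form of Pollard's consistency argument [20]. See Appendix C. ∎

**Theorem 1** (community detectability of SGC-N).

*(i) If $P$ is positive definite, then SGC-N is exact.*

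*(ii) If $r<K$ and the ratios $\sigma_k/|v_k|$ are not all equal, then SGC-N fails. It still fails if K-means is replaced by any of its fixed points. SGC-N also fails whenever $r=1$.*

*(iii) For fixed $\rho$ and $\alpha$, the matrices $P$ not covered by (i) or (ii) form a Lebesgue null set.*

*Hence, for almost every $P$,*

$$\text{SGC-N is exact}\iff P\succ0\iff 1-\lambda_K>\bar d^{\,-1/4}\ \text{ for all large } n \text{ almost surely},$$

*where $\bar d$ is the observed average degree, and otherwise SGC-N fails.*

*Proof.* Appendix D gives the complete proof. The steps for (ii) and (iii) are these.

**Step 1.** After normalization, the limiting supports of all communities share a point.

**Step 2.** That point must be equidistant from all centroids, which forces equal ratios.

**Step 3.** Equal ratios confine $P$ to the zero set of a nonzero analytic function. ∎

For SGC-U, define

$$\chi=\inf_J\frac{\|v_g'-\mathbb E[v_g'|J]\|_2^2}{\|\mathbb E[\sigma_gZ|J]\|_2^2},\qquad \gamma_{kl}=\frac{\rho_k\rho_l}{\rho_k+\rho_l}|v_k'-v_l'|^2 . \tag{3}$$

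The infimum is over labelings of $(g,Z)$ with nonzero denominator, and $\chi=\infty$ if $r=K$. The ratio compares the signal that a labeling loses with the noise that it explains.

**Theorem 2** (community detectability of SGC-U). *For every $P$:*

*(i) If $\chi<1$, then SGC-U fails.*

*(ii) If $\chi>1$, then SGC-U is almost exact. It is exact if in addition $r=K$, or if $\alpha>0$ and $P$ is invertible.*

*(iii) If $r<K$, then*

$$\frac\pi2\min_{k\ne l}\gamma_{kl}\ \le\ \chi\ \le\ \frac\pi2\min_{j,k,l\text{ distinct}}\frac{\gamma_{kl}}{\rho_j\sigma_j^2},$$

*and $\chi=0$ if two of the $v_k'$ coincide.*

*Proof.* See Appendix E. ∎

By Lemma 2, $\theta\to\mu_2+\dots+\mu_r$, so a positive limit of $\theta$ says only that $r\ge2$. For $K=2$ this is positive definiteness, and both theorems confirm the condition $P_{12}<\sqrt{P_{11}P_{22}}$ of [1, Corollary 1].

### C. Case Study: One Negative Eigenvalue

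Let $K\ge3$ and $\rho_k=1/K$. For a unit vector $q\perp\mathbf 1$, put

$$P_q=\tfrac12\mathbf 1\mathbf 1^T+\tfrac14(I-2qq^T).$$

**Corollary 1.** *The limits of $\lambda_1,\dots,\lambda_K$ do not depend on $q$, and $\theta\to(K-2)/(2K+1)>0$.*

*(a) If $q=(e_1-e_2)/\sqrt2$, then both methods fail.*

*(b) Let $K\ge6$ be even, and let all entries of $q$ be $\pm K^{-1/2}$. For every $P$ in a neighborhood of $P_q$, SGC-U is almost exact, and it is exact if $\alpha>0$. For almost every $P$ in that neighborhood, SGC-N fails.*

*(c) For $q$ as in (b) and $K$ large enough, SGC-N is almost exact at $P_q$ itself.*

*Proof.* See Appendix F. ∎

Part (a) disproves the sufficiency of $\theta>0$. Parts (a) and (b) give opposite outcomes of SGC-U with the same limiting eigenvalues. Part (c) shows that the null set in Theorem 1 cannot be dropped.

## IV. Related Work

Weak consistency of spectral clustering under the SBM was proved in [4], [5]. The closest general result is that of Su, Wang and Zhang [6]. They prove exact recovery at degree $C\log n$ for full-rank $P$, using the eigenvalues of $D^{-1/2}AD^{-1/2}$ that are largest in absolute value. For two symmetric communities the information-theoretic threshold is attained in [7], [8], and Zhang [9] finds the error exponent of adjacency spectral clustering. The embedding of [6] agrees with ours when $P\succ0$, so the case $r=K$ of our theorems is essentially known, under weaker sparsity assumptions. Our contribution is the case $r<K$, on which any necessary and sufficient condition depends.

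Yang et al. [10] observed numerically that redundant spectral coordinates have community-dependent variances, and modeled them as Gaussian. Gaussian limits for edge eigenvectors are known for generalized Wigner matrices [11] and for Erdős–Rényi graphs of polynomial degree [12]. A related theorem holds for almost eigenvectors of random regular graphs [13]. These results do not cover our matrices, so we prove the version we need.

The first equation in (1) is the quadratic vector equation of [15] at the spectral edge. Our proof of Lemma 2 uses the norm bounds of [16]–[18], Rudelson's chaining argument [19], and the leave-one-out method of [7], [8]. A dyadic descent over the sizes of coordinates also appears in [14], for bulk eigenvectors.

## V. Conclusion and Future Work

Detectability is governed by positive definiteness for SGC-N, outside a null set, and by $\chi$ for SGC-U. We leave open the critical value $\chi=1$, and exactness of SGC-U with $r<K$ when $\alpha=0$ or $P$ is singular. On the null set of Theorem 1 we have only the variational criterion of Lemma 3. Degrees of order $\log n$ are beyond our proof.

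## References

[1] P.-Y. Chen and L. Wu, "Revisiting spectral graph clustering with generative community models," arXiv:1709.04594, 2017.

[2] A. Ng, M. Jordan, and Y. Weiss, "On spectral clustering: Analysis and an algorithm," *NIPS*, 2002.

[3] P. Holland, K. Laskey, and S. Leinhardt, "Stochastic blockmodels: First steps," *Social Networks*, 1983.

[4] K. Rohe, S. Chatterjee, and B. Yu, "Spectral clustering and the high-dimensional stochastic blockmodel," *Ann. Statist.*, 2011.

[5] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

[6] L. Su, W. Wang, and Y. Zhang, "Strong consistency of spectral clustering for stochastic block models," arXiv:1710.06191.

[7] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.

[8] S. Deng, S. Ling, and T. Strohmer, "Strong consistency, graph Laplacians, and the stochastic block model," arXiv:2004.09780.

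[9] A. Y. Zhang, "Fundamental limits of spectral clustering in stochastic block models," arXiv:2301.09289.

[10] C. Yang, C. Priebe, Y. Park, and D. Marchette, "Simultaneous dimensionality and complexity model selection for spectral graph clustering," arXiv:1904.02926.

[11] A. Knowles and J. Yin, "Eigenvector distribution of Wigner matrices," *Probab. Theory Related Fields*, 2013.

[12] Y. He, J. Huang, and C. Wang, "Extremal eigenvectors of sparse random matrices," arXiv:2501.16444.

[13] Á. Backhausz and B. Szegedy, "On the almost eigenvectors of random regular graphs," *Ann. Probab.*, 2019.

[14] "Bulk universality for Erdős–Rényi graphs with diverging mean degree," arXiv:2612.28928.

[15] O. Ajanki, L. Erdős, and T. Krüger, "Quadratic vector equations on complex upper half-plane," *Mem. Amer. Math. Soc.*, 2019.

[16] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

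[17] A. Bandeira, M. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023.

[18] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024; arXiv:2201.05142.

[19] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

[20] D. Pollard, "Strong consistency of k-means clustering," *Ann. Statist.*, 1981.

[21] J. Tropp, *An Introduction to Matrix Concentration Inequalities*, 2015.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, 2013.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, 1991.

# Supplementary Material

## Appendix A. Proof of Lemma 1

The convex function $\max_k(1/x_k+(Sx)_k)$ has compact sublevel sets in $(0,\infty)^K$, because no column of $S$ vanishes. Let $m$ be a minimizer and $\tau$ the minimum. Some convex combination of the gradients of the active terms vanishes at $m$. Writing its weights as $\rho_kw_k$ gives $w_k=m_k^2(Sw)_k$. Irreducibility forces $w>0$, so every term is active and (1) holds.

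The operator $S$ is self-adjoint for the inner product weighted by $\rho$. Thus, for any solution of (1),

$$\sum_k\rho_kw_k(Sx)_k=\sum_k\rho_kw_kx_k/m_k^2,\qquad \tau=2\sum_k\rho_kw_k/m_k .$$

These two identities give (2). Applying (2) to two solutions, in both orders, shows that $\tau$ and $m$ are unique. Then $w$ is unique by Perron–Frobenius.

For analyticity, put $T=S-\mathrm{diag}(m_k^{-2})$. It is self-adjoint with kernel $\mathbb Rw$. The linearization of (1) is

$$T\dot m=\dot\tau\mathbf 1,\qquad (T\dot w)_k=-2w_k\dot m_k/m_k^3,\qquad \sum_k\rho_k\dot w_k=0 .$$

Pairing the first equation with $w$ gives $\dot\tau=0$, so $\dot m=tw$ for a scalar $t$. Pairing the second with $w$ gives $t=0$. The third then gives $\dot w=0$. The analytic implicit function theorem applies. ∎

## Appendix B. Proof of Lemma 2

In this appendix all parameters are computed from $n_k/n$ and $\alpha_n$ instead of their limits. They converge to their limiting values; for $U$ this holds after a suitable choice of basis. Put

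$$\ell=\log n,\qquad \kappa=\ell^{-20},\qquad \delta=\ell^{-24},\qquad \epsilon=\sqrt{\ell/d}\le\ell^{-64}.$$

Each random estimate below holds with probability at least $1-n^{-p}$ for any fixed $p$ and large $n$, with constants depending on $p$. We may therefore combine polynomially many estimates and apply the Borel–Cantelli lemma.

Let

$$\bar D=\mathrm{diag}(da_{g_i}),\qquad H=\sqrt d\,\bar D^{-1/2}(A-\mathbb EA)\bar D^{-1/2}.$$

The diagonal of $H$ is zero. Its upper entries are independent and centered, with variances $s_{g_ig_j}/n$ and absolute values at most $C/\sqrt d$.

### B.1. The spectral edge

We use the sharp matrix concentration theorem of [18], which builds on [17], together with Lehner's formula [16]. Let $X$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$. Let $\sigma^2=\|\mathbb EX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-2ne^{-t}$,

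$$\lambda_{\max}(X)\le\inf_{W\succ0}\lambda_{\max}\big(W^{-1}+\mathbb E[XWX]\big)+C\big(\sqrt{v\sigma}\,\ell^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

Take $X=\pm H$, $W=\mathrm{diag}(m_{g_i})$ and $t=C\ell$. Here $\sigma\le C$, $v\le Cn^{-1/2}$ and $R\le Cd^{-1/2}$. By (1),

$$\|H\|\le\tau+C\ell^{-21}. \tag{S1}$$

Next, if $b$ is part of a column of $H$ and $Q$ is a real or complex symmetric matrix independent of $b$, then

$$|b^TQb-\mathbb E_b\,b^TQb|\le C\epsilon\|Q\|. \tag{S2}$$

For $Q\succeq0$ this follows from Talagrand's convex concentration inequality [22] applied to $|Q^{1/2}b|$. A general $Q$ is a linear combination of four such matrices.

For a deterministic node set $\mathcal J$, put

$$G(z)=(z-H_{\mathcal J\mathcal J})^{-1},\qquad \bar G_k=n_k^{-1}\sum_{i\in\mathcal J\cap V_k}G_{ii}.$$

Assume either that $\operatorname{Im}z=\eta>0$, or that $z\ge\tau+\kappa$ and $\eta=\kappa/2$. By (S1), the resolvent of every principal submatrix has norm at most $1/\eta$. Deleting one node changes the resolvent, padded with zeros, by a matrix of rank one. Schur's complement formula and (S2) therefore give $1/G_{ii}=z-(S\bar G)_{g_i}+O(\epsilon/\eta)$. Multiplying by $G_{ii}$ and summing,

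$$\frac{|\mathcal J\cap V_k|}{n_k}=\bar G_k\big(z-(S\bar G)_k\big)+O\Big(\frac{\epsilon}{\eta n}\sum_{i\in\mathcal J\cap V_k}|G_{ii}|\Big). \tag{S3}$$

We claim that

$$H\text{ has at least }2K\text{ eigenvalues }\ge\tau-\ell^{-21}. \tag{S4}$$

Suppose not. Put $\kappa_0=\ell^{-21}$ and $z=\tau-\kappa_0/2+\mathrm i\kappa_0^2$, and let $\mathcal J$ contain all nodes. For each eigenvalue $\lambda<\tau-\kappa_0$, the real part of $(z-\lambda)^{-1}$ is at least $c$. Its imaginary part is at most $2\kappa_0$ times its real part in absolute value. The remaining eigenvalues contribute $O(1/(n\kappa_0^2))$ to the averages. So $x_k=\operatorname{Re}\bar G_k$ satisfies

$$x_k\ge c,\qquad |\operatorname{Im}\bar G_k|\le3\kappa_0x_k,\qquad n^{-1}\sum_{i\in V_k}|G_{ii}|\le Cx_k .$$

Divide (S3) by $\bar G_k$ and take real parts. For every $k$ this gives

$$1/x_k+(Sx)_k=\tau-\kappa_0/2+O(\ell^{-22})<\tau ,$$

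which contradicts (2).

### B.2. Removing a small block of nodes

Partition each community into deterministic blocks of size between $\delta n$ and $2\delta n$. Fix a block $\mathcal I\subset V_k$ and let $\mathcal J$ be its complement. Let $B=H_{\mathcal I\mathcal J}$ have rows $b_i^T$.

For $z\in\{\tau+\kappa,\tau+2\kappa\}$ the matrix $G(z)$ is positive definite. Thus (S3) gives $1/\bar G_l+(S\bar G)_l\le\tau+C\kappa$ for every $l$, and (2) gives $|\bar G_l-m_l|\le C\sqrt\kappa$.

From now on $z=\tau+2\kappa$ and $G=G(z)$. Since $\kappa G^2\preceq G(\tau+\kappa)-G$, we have

$$\|G\|\le\ell^{20},\qquad \|G\|_F^2\le Cn\kappa^{-1/2}=Cn\ell^{10}.$$

The matrix $B$ is independent of $G$. By (S2),

$$b_i^TGb_i=(Sm)_k+O(\ell^{-10}),\qquad |Gb_i|^2\le C\ell^{10}. \tag{S5}$$

Let $B_T$ consist of the rows indexed by a set $T\subseteq\mathcal I$. Let $Q$ be independent of $B_T$ and have at most $n$ columns. The matrix Bernstein inequality [21], applied to the sum over the entries of $B_T$, gives

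$$\|B_TQ\|\le C\sqrt\ell\,\big(\|Q\|_F/\sqrt n+\sqrt\delta\,\|Q\|\big). \tag{S6}$$

The same inequality gives $\|H_{\mathcal I\mathcal I}\|\le C\sqrt{\delta\ell}$. Taking $Q=G$ in (S6) gives $\|BG\|\le C\ell^{17/2}$.

For disjoint $T,T'$, take $Q=GB_{T'}^T$. By (S5), $\|Q\|_F^2\le C\delta n\ell^{10}$. So (S6) gives $\|B_TGB_{T'}^T\|\le C\ell^{-3}$.

Now halve $\mathcal I$ recursively. Each off-diagonal entry of $BGB^T$ lies in exactly one block $T\times T'$ with $T,T'$ siblings. Blocks on one level use disjoint rows and columns, and there are $O(\ell)$ levels. The off-diagonal part therefore has norm $O(\ell^{-2})$. With (S5) and (1), this gives

$$\big\|z-H_{\mathcal I\mathcal I}-BGB^T-m_k^{-1}I\big\|\le C\ell^{-2}. \tag{S7}$$

We also need a uniform law of large numbers. For any deterministic 1-Lipschitz function $\psi$ with $\psi(0)=0$, we claim that

$$\sup_{|u|\le3}\Big|\sum_{i\in\mathcal I}\Big(\psi(\kappa b_i^TGu)^2-\mathbb E_{b_i}\psi(\kappa b_i^TGu)^2\Big)\Big|\le C\delta\ell^{-3/2}, \tag{S8}$$

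with $C$ independent of $\psi$.

Condition on $G$. Put $R=C\ell^{-15}$ and $\xi_i=\kappa Gb_i\,\mathbf 1\{|\kappa Gb_i|\le R\}$. By (S5), truncation has probability $O(n^{-p})$. Since $|\kappa Gb_i|^2\le Cn$ always, it changes the expectations negligibly. Let $F$ be the supremum in (S8) with $\xi_i$ in place of $\kappa Gb_i$. Set

$$\Xi^2=\Big\|\sum_i\xi_i\xi_i^T\Big\|,\qquad |u|_*=\max_i|\xi_i^Tu| .$$

We have $\mathbb E\xi_i\xi_i^T\preceq(C/n)I$. The matrix Chernoff bound [21] gives $\mathbb E\Xi^2\le C(\delta+R^2\ell)\le C\delta$.

Symmetrize with independent signs $\varepsilon_i$. Given the $\xi_i$, the process $\sum_i\varepsilon_i\psi(\xi_i^Tu)^2$ vanishes at $u=0$ and is subgaussian for the pseudometric $6\Xi|u-u'|_*$. By the dual Sudakov inequality [23] and the volume bound, the logarithm of the $t$-covering number of $\{|u|\le3\}$ in $|\cdot|_*$ is at most

$$\min\{CR^2\ell/t^2,\ n\log(1+6R/t)\}.$$

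Split Dudley's entropy integral at $t=R/n$. This gives

$$\mathbb EF\le CR\sqrt\delta\,\ell^{3/2}\le C\delta\ell^{-3/2}.$$

The summands are bounded by $9R^2$ and have total variance at most $CR^2\delta$. Talagrand's inequality for empirical processes [22] gives $F\le2\mathbb EF+C(R\sqrt{\delta\ell}+R^2\ell)$. This proves (S8).

### B.3. Every vector near the edge is Gaussian

Let $\mathcal W$ be the span of the eigenvectors of $H$ with eigenvalue at least $\tau-\kappa$.

**Claim.** *Almost surely, for every sequence of unit vectors $x\in\mathcal W$, the empirical law of $(\sqrt n\,x_i)_{i\in V_k}$ converges in $W_2$ to $N(0,w_k)$.*

**A recursion for the entries.** Write $(z-H)x=\kappa u$, so that $|u|\le3$. Fix a block $\mathcal I\subset V_k$ and put $\tilde x=\kappa Gu_{\mathcal J}$. Block elimination gives

$$x_{\mathcal J}=\tilde x+GB^Tx_{\mathcal I},\qquad (z-H_{\mathcal I\mathcal I}-BGB^T)\,x_{\mathcal I}=B\tilde x+\kappa u_{\mathcal I}.$$

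By (S8) with $\psi(t)=t$, we have $|B\tilde x|\le C\sqrt\delta$. Extend $\tilde x$ by zero on $\mathcal I$. Then (S7) and $\|BG\|\le C\ell^{17/2}$ give

$$|x_{\mathcal I}|\le C\sqrt\delta,\qquad |x_{\mathcal I}-m_kB\tilde x|\le C\sqrt\delta\,\ell^{-2},\qquad |x-\tilde x|\le C\ell^{-7/2}. \tag{S9}$$

Let $b\in\mathbb R^n$ be independent of the graph, with independent coordinates. Its coordinate $j$ has the law of an off-diagonal entry of $H$ between communities $k$ and $g_j$. Then $\mathbb E(b^Th)^2\le C|h|^2/n$ for every vector $h$.

Apply in turn the first two bounds in (S9), then (S8) for the function $\psi(m_k\,\cdot)/m_k$, and then the last bound in (S9). This gives

$$\sum_{i\in\mathcal I}\psi(x_i)^2=|\mathcal I|\,\mathbb E_b\,\psi(m_kb^Tx)^2+O(\delta\ell^{-3/2}).$$

Sum over the blocks of $V_k$, replace $\psi$ by $\psi(\sqrt n\,\cdot)/\sqrt n$, and put $f=\sqrt n\,x$. Uniformly in $x$,

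$$\frac1{n_k}\sum_{i\in V_k}\psi(f_i)^2=\mathbb E_b\,\psi(m_kb^Tf)^2+O(\ell^{-3/2}). \tag{S10}$$

**Second moments.** Let $t_k=n_k^{-1}\sum_{i\in V_k}f_i^2$. Taking $\psi(t)=t$ gives $t_k=m_k^2(St)_k+o(1)$. Also $\sum_k\rho_kt_k=1$. By Perron–Frobenius, $t_k-w_k\to0$.

**Tails.** For $L=1,2,4,\dots$, put

$$\psi_L(t)=(|t|-L)_+,\qquad t_k(L)=n_k^{-1}\sum_{i\in V_k}\psi_L(f_i)^2 .$$

Write $f=f'+f''$, where $f'$ is $f$ clipped to $[-2L,2L]$. Then $|f_i''|=\psi_{2L}(f_i)$ and

$$\psi_L(m_kb^Tf)\le|m_kb^Tf''|+\psi_L(m_kb^Tf').$$

The first term has second moment $m_k^2(St(2L))_k$. For the second term, use $\psi_L(t)^2\le t^4/L^2$ and $\mathbb E(b^Tf')^4\le C(1+L^2/d)$. By Minkowski's inequality and (S10),

$$t_k(L)\le m_k^2(St(2L))_k+C/L+C\ell^{-3/2}.$$

Set $T(L)=\sum_k\rho_kw_km_k^{-2}t_k(L)$. The second equation in (1) turns this into

$$T(L)\le T(2L)+C/L+C\ell^{-3/2}.$$

Since $T(L)=0$ for $L\ge\sqrt n$, iterating $O(\ell)$ times gives $T(L)\le C/L+C\ell^{-1/2}$.

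**Normality.** Choose a dyadic $L\in[\ell,2\ell)$. The tail bound gives $\mathbb E(b^Tf'')^2\to0$. The variable $m_kb^Tf'$ is a sum of independent centered terms of size $O(\ell/\sqrt d)=o(1)$. Its variance is $m_k^2(Sw)_k+o(1)=w_k+o(1)$. By Lindeberg's theorem, the law of $m_kb^Tf$ converges to $N(0,w_k)$.

Apply (S10) to the countable family of trapezoidal functions with rational breakpoints that vanish near $0$, rescaled to be 1-Lipschitz. The empirical mass of every compact interval avoiding $0$ then converges to its Gaussian mass. The Gaussian has no atom at $0$, so weak convergence follows. Together with the second moments, this proves the claim.

### B.4. The noise eigenvectors of the Laplacian

Put $N=I-L_{\mathcal N}$ and $\Delta=\bar D^{-1}D$. Let $\Theta$ have columns $\mathbf 1_{V_k}/\sqrt{n_k}$, and put $\bar M=\Theta M\Theta^T$.

By Chernoff's bound, the number of neighbors of each node in each community is within $C\epsilon d$ of its mean. In particular $\|\Delta-I\|\le C\epsilon$. Also, in spectral norm,

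$$\sqrt d\,\Delta^{1/2}N\Delta^{1/2}=\sqrt d\,\bar M+H+O(n^{-1/2}), \tag{S11}$$

where the error comes from the zero diagonal of $A$. Hence $\|N-\bar M\|\le C\epsilon$. This gives the limits of $\lambda_j$ for $j\le r$. It also keeps $\lambda_2$ away from $0$, so the graph is connected.

Let $r<j\le K$. The matrix $\bar M$ has $r$ positive eigenvalues and fewer than $K$ negative ones. By Weyl's inequalities, the $j$th largest eigenvalue of $\sqrt d\bar M+H$ lies between the largest and the $2K$th largest eigenvalues of $H$. Congruence by $\Delta^{1/2}$ multiplies each ordered eigenvalue by $1+O(\epsilon)$. By (S1) and (S4),

$$\sqrt d(1-\lambda_j)=\tau+O(\ell^{-21}).$$

Put $x=\Delta^{-1/2}y_j$. By (S11),

$$|(\sqrt d\bar M+H-\tau)x|\le C\ell^{-21},$$

so $|\bar Mx|\le C/\sqrt d$. The rank of $M$ equals that of $P$ for every $n$ and in the limit, so its nonzero eigenvalues stay away from zero. Therefore $|x^T\bar Mx|\le C|\bar Mx|^2\le C/d$. It follows that $y_j^THy_j\ge\tau-C\ell^{-21}$, and then (S1) gives

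$$\mathrm{dist}(y_j,\mathcal W)^2\le C\ell^{-21}/\kappa=C/\ell .$$

The conclusion of the claim thus holds for every unit linear combination of $y_{r+1},\dots,y_K$. The Cramér–Wold theorem gives (b).

If $P$ is invertible, then $|\Theta^Tx|\le C|\bar Mx|\le C/\sqrt d$. Moreover

$$|\Theta^T(y_j-x)|\le\|(I-\Delta^{-1/2})\Theta\|_F\le Cn^{-1/2}|(\Delta-I)\mathbf 1|\le C/\sqrt d,$$

because $|(A-\mathbb EA)\mathbf 1|\le C\sqrt{dn}$ by (S1). This proves (c).

### B.5. The signal eigenvectors

Put $Y_+=[y_1\cdots y_r]$, $\Pi=Y_+Y_+^T$, $\bar U=\Theta U$ and $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_r)$. Let $\beta\ge n^{-1/2}$ be the largest row norm of $Y_+$. By the Davis–Kahan theorem, $Y_+^T\bar U=O_n+O(\epsilon)$ for an orthogonal matrix $O_n$. Since $\mu_1$ is simple, we may take $O_ne_1=e_1$.

Let $A^{(i)}$ be $A$ with row and column $i$ replaced by their expectations. Define $D^{(i)}$, $N^{(i)}$ and $\Pi^{(i)}$ from it. As before, $\|N^{(i)}-\bar M\|\le C\epsilon$. We have $N^{(i)}=\Gamma(N-F)\Gamma$, where

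$$\Gamma=(D^{(i)})^{-1/2}D^{1/2},\qquad F=D^{-1/2}(A-A^{(i)})D^{-1/2}.$$

Diagonal entry $i$ of $\Gamma-I$ is $O(\epsilon)$, and entry $j\neq i$ is $O(|A_{ij}-\mathbb EA_{ij}|/d)$. So $\|\Gamma-I\|_F\le C\epsilon$. The matrix $F$ is supported on row and column $i$, and the absolute values of its entries sum to $O(1)$. For a column $y$ of $Y_+$,

$$(N^{(i)}-N)y=\Gamma N(\Gamma-I)y+(\Gamma-I)Ny-\Gamma F\Gamma y .$$

The entries of $y$ and $Ny$ are at most $\beta$ in absolute value, so this vector has norm at most $C\beta$. Davis–Kahan gives $\|\Pi-\Pi^{(i)}\|\le C\beta$.

Let $R=\Pi\bar U-\bar U$ and $R^{(i)}=\Pi^{(i)}\bar U-\bar U$. Then $\|R^{(i)}\|_F\le C\epsilon$ and $\|R-R^{(i)}\|_F\le C\beta$. The rows $R_j^{(i)}$ have norm at most $C\beta$ and are independent of row $i$ of $A$. Bernstein's inequality, conditional on $A^{(i)}$, and Cauchy–Schwarz give

$$\sum_jA_{ij}|R_j|\le\sum_jA_{ij}|R_j^{(i)}|+C\sqrt d\,\beta\le C\big(d\epsilon/\sqrt n+\ell\beta+\sqrt d\,\beta\big).$$

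Thus every row of $NR$ is $O(\epsilon\beta)$. By the concentration of neighbor counts, every row of $N\bar U-\bar U\Lambda$ is $O(\epsilon/\sqrt n)$. Row by row, therefore,

$$\bar U\Lambda+O(\epsilon\beta)=N\Pi\bar U=Y_+Y_+^TN\bar U=Y_+O_n\Lambda+O(\epsilon\beta).$$

This gives $\beta\le Cn^{-1/2}+C\epsilon\beta$, so $\beta\le Cn^{-1/2}$. Every row of $\sqrt n(Y_+O_n-\bar U)$ is then $O(\epsilon)$, which proves (a). ∎

## Appendix C. Proof of Lemma 3

Let $\hat g_i$ be the K-means labels, and let $\mathbb E_n$ denote the empirical average. Every subsequence has a further subsequence along which the empirical law of $(g_i,X_i,\hat g_i)$ converges to the law of some $(g,X,J)$. The K-means objective divided by $n$ equals

$$\mathbb E_n|X_i|^2-\sum_j\frac{|\mathbb E_nX_i\mathbf 1\{\hat g_i=j\}|^2}{\mathbb E_n\mathbf 1\{\hat g_i=j\}} .$$

By uniform integrability of $|X_i|^2$, this converges to $\mathrm{cost}(J)$. A term whose denominator tends to zero vanishes in the limit by Cauchy–Schwarz.

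Let $J'$ be any labeling, with centroids $c_j$. The same quantity is at most $\mathbb E_n\min_j|X_i-c_j|^2$, whose limit is at most $\mathrm{cost}(J')$. So $J$ is optimal.

Along the subsequence, $\mathrm{err}_n/n$ converges to the minimum of $\mathbb P(\phi(J)\ne g)$ over permutations $\phi$. Both assertions follow. ∎

## Appendix D. Proof of Theorem 1

Row normalization and K-means commute with orthogonal maps, so we drop $O_n$. By Lemma 2, the empirical law of the labels and normalized rows converges to the law of $(g,X)$, where

$$X=\frac{(v_g,\sigma_gZ)}{|(v_g,\sigma_gZ)|}.$$

**(i)** If $r=K$, the vectors $v_k$ are orthogonal. The normalized rows thus converge uniformly to $K$ distinct points. Lemma 3 gives $\mathrm{err}_n=o(n)$, so the centroids converge to those points. Each row is assigned to a nearest centroid, so eventually $\mathrm{err}_n=0$.

**(ii)** Let $r<K$. Suppose that some fixed points have $\mathrm{err}_n/n\to0$ along a subsequence. After relabeling, their centroids converge to

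$$c_k=\mathbb E[X|g=k]=\beta_k\Big(\frac{v_k}{|v_k|},0\Big),\qquad \beta_k=\mathbb E\Big(1+\frac{\sigma_k^2}{|v_k|^2}|Z|^2\Big)^{-1/2}.$$

For all $k,l$, the support of $X$ given $g=k$ lies in $\{x:|x-c_k|\le|x-c_l|\}$. Otherwise a positive fraction of $V_k$ would be strictly closer to centroid $l$ than to centroid $k$, and would be mislabeled.

Letting the last coordinate of $Z$ tend to infinity shows that every one of these supports contains $e_K$. Since $|e_K-c_k|^2=1+\beta_k^2$, all the $\beta_k$ are equal. But $\beta_k$ is strictly decreasing in $\sigma_k/|v_k|$, so all the ratios are equal. This proves failure when they are not all equal.

If $r=1$ and the ratios are equal, then $X$ is independent of $g$. Labeling by the sign of $Z_1$ has strictly smaller cost than $g$, and Lemma 3 gives failure.

**(iii)** Let $\Omega$ be the set of symmetric matrices with entries in $(0,1)$. Let $\Omega_0\subset\Omega$ be the set on which $M$ has simple spectrum. We first show that $\Omega_0$ is connected and has full measure.

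The map $\Psi(P)=(\rho^TP\rho)\,M$ is an analytic diffeomorphism of the cone of entrywise positive symmetric matrices. Indeed, if $Q$ has unit Perron vector $u$, substitution shows that

$$\Psi^{-1}(Q)_{kl}=\frac{Q_{kl}u_ku_l}{\rho_k\rho_l}.$$

Real symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. Removing it from the connected open set $\Psi(\Omega)$ leaves a connected open set of full measure. The same therefore holds for $\Omega_0$.

Fix $2\le r\le K-1$. Let $\Pi_r(P)$ be the projector onto the top $r$ eigenvectors of $M$. By Lemma 1, the function

$$h_r(P)=[\Pi_r(P)]_{11}-r\rho_1w_1(P)$$

is analytic on $\Omega_0$. Suppose that $P$ has exactly $r$ positive eigenvalues and equal ratios. Since $\sum_k\rho_k\sigma_k^2=1$ and $\sum_k\rho_k|v_k|^2=r$, we get $|v_1|^2=r\sigma_1^2$. This says that $h_r(P)=0$. The zero set of a nonzero analytic function on a connected open set is null, so it remains to show that $h_r\not\equiv0$.

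Let $u=(\sqrt{\rho_k})_k$. Let $Q$ be symmetric, with $Qu=0$ and simple spectrum on $u^\perp$. For small $t>0$, the matrix

$$P_t=\Psi^{-1}\big(\tfrac12uu^T+tQ\big)$$

lies in $\Omega_0$. As $t\to0$ it tends to $\frac12\mathbf 1\mathbf 1^T$, so $w_1(P_t)$ has a limit that does not depend on $Q$.

By the choice of $Q$, the range of $\Pi_r(P_t)$ can be $\mathbb Ru$ plus any prescribed $(r-1)$-dimensional subspace of $u^\perp$. Because $1\le r-1\le K-2$, this subspace can contain the projection of $e_1$ onto $u^\perp$, or it can be orthogonal to that projection. These choices give $[\Pi_r]_{11}=1$ and $[\Pi_r]_{11}=\rho_1$, respectively. Hence $h_r\not\equiv0$, which proves (iii).

Finally, $\bar d$ is of order $d$. By Lemma 2, $1-\lambda_K$ has a positive limit if $r=K$ and is $O(d^{-1/2})$ otherwise. This proves the last equivalence. ∎

## Appendix E. Proof of Theorem 2

### E.1. The threshold

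Since $O_n$ fixes $e_1$, we may drop it again. The rows of $\sqrt n\,Y$ have limiting law $X=(v_g',\sigma_gZ)$. For every labeling $J$,

$$\mathrm{cost}(J)-\mathrm{cost}(g)=\|v_g'-\mathbb E[v_g'|J]\|_2^2-\|\mathbb E[\sigma_gZ|J]\|_2^2 . \tag{S12}$$

If $\chi<1$, then $g$ is not optimal, and Lemma 3 proves (i).

Suppose that $r=K$. The $v_k'$ are then distinct. Otherwise $e_k/\sqrt{\rho_k}-e_l/\sqrt{\rho_l}$ would be a multiple of the positive first column of $U$ for some $k\neq l$. Exactness follows as in Theorem 1(i).

From now on let $r<K$. If $v_k'=v_l'$, merge these two communities and split their union by the sign of $Z_1$. This labeling shows that $\chi=0$.

So $\chi>1$ implies that the $v_k'$ are distinct. The first term on the right of (S12) then vanishes only if $g$ is a function of $J$. In that case $J$ is a permutation of $g$. For every other $J$, (S12) is positive because $\chi>1$. Lemma 3 shows that SGC-U is almost exact.

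### E.2. Exactness

Assume also that $\alpha>0$ and $P$ is invertible. Let $\mathcal E$ be the set of mislabeled nodes, and put $\zeta=n^{-1}\sum_{i\in\mathcal E}|z_i|^2$. Since $|\mathcal E|=o(n)$, Lemma 2(b) gives $\zeta\to0$.

The signal part of centroid $k$ converges to $v_k'$. Let $h_k$ be its noise part, and put $h=\max_k|h_k|$. Lemma 2(c) and Cauchy–Schwarz give

$$h^2\le C(1+|\mathcal E|\zeta)/n=o(1).$$

If $i\in V_k$ is assigned to cluster $l\ne k$, the nearest-centroid property gives

$$2z_i^T(h_l-h_k)\ge|v_k'-v_l'|^2-o(1),$$

uniformly in $i$. So $|z_i|^2h^2\ge c$ for all $i\in\mathcal E$. Summing over $\mathcal E$,

$$c|\mathcal E|\le n\zeta h^2\le C\zeta+C\zeta^2|\mathcal E| .$$

Since $\zeta\to0$, eventually $\mathcal E$ is empty. This proves (ii).

### E.3. Bounds on $\chi$

For the upper bound, merge communities $k$ and $l$, and split community $j$ by the sign of $Z_1$. The numerator in (3) is $\gamma_{kl}$ and the denominator is $(2/\pi)\rho_j\sigma_j^2$.

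For the lower bound, we first show that any event $\mathcal A$ of probability $p$ satisfies

$$|\mathbb E[Z\mathbf 1_{\mathcal A}]|^2\le\tfrac2\pi\,p(1-p). \tag{S13}$$

The left side is largest for a half-space. There it equals $e^{-t^2}/(2\pi)$, where $p=\mathbb P(Z_1>t)$. The square $[-|t|,|t|]^2$ lies in the disk of radius $\sqrt2|t|$. Comparing their Gaussian measures gives the classical bound $(2p-1)^2\le1-e^{-t^2}$, which yields (S13).

Given $J$, put

$$\pi_{kj}=\mathbb P(J=j|g=k),\qquad p_j=\mathbb P(J=j),\qquad W_{kl}=\sum_j\frac{\rho_k\pi_{kj}\,\rho_l\pi_{lj}}{p_j}.$$

All sums over $j$ are restricted to $p_j>0$. Note that $\sum_lW_{kl}=\rho_k$. The numerator in (3) equals $\sum_{k<l}W_{kl}|v_k'-v_l'|^2$. By Cauchy–Schwarz, $\sum_k\rho_k\sigma_k^2=1$ and (S13), the denominator is

$$\begin{aligned}
\sum_j\frac1{p_j}\Big|\sum_k\rho_k\sigma_k\,\mathbb E[Z\mathbf 1_{J=j}|g=k]\Big|^2
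&\le\frac2\pi\sum_{j,k}\frac{\rho_k\pi_{kj}(1-\pi_{kj})}{p_j}\\
&\le\frac2\pi\Big(K-\sum_k\frac{W_{kk}}{\rho_k}\Big)
=\frac2\pi\sum_{k<l}W_{kl}\Big(\frac1{\rho_k}+\frac1{\rho_l}\Big).
\end{aligned}$$

Comparing the numerator and denominator term by term proves (iii). ∎

## Appendix F. Proof of Corollary 1

The entries of $P_q$ lie in $[1/4,3/4]$, and $M=4P_q/(2K+1)$. The eigenvalues of $M$ are $1$, then $1/(2K+1)$ with multiplicity $K-2$, and finally $-1/(2K+1)$. Lemma 2 gives the stated limits. We have $r=K-1$ and $UU^T=I-qq^T$, and the first column of $U$ is constant. Hence

$$|v_k|^2=K(1-q_k^2),\qquad \gamma_{kl}=1-\tfrac12(q_k-q_l)^2 .$$

For both choices of $q$, the rows of $P_q$ are permutations of one another. So (1) has a constant solution, and $\sigma_k=1$.

**(a)** Here $\gamma_{12}=0$ and $|v_1|\ne|v_3|$. Apply Theorems 2 and 1.

**(b)** Here $\min\gamma_{kl}=1-2/K\ge2/3$, so $\chi\ge\pi/3>1$. Near $P_q$, the matrix $P$ remains invertible with $r=K-1$, and the $\gamma_{kl}$ vary continuously. Apply Theorems 2 and 1 again.

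**(c)** In this part $C$ does not depend on $K$. Put

$$u_k=v_k/\sqrt r,\qquad R=(1+Z^2/r)^{-1/2},\qquad \beta=\mathbb ER .$$

Then $|u_k|=1$, and $|u_k-u_l|\ge1$ for $k\ne l$. The normalized limit is $X=(Ru_g,RZ/\sqrt r)$. Since $0\le1-R\le Z^2/(2r)$, each of $1-\beta$, $\|R-\beta\|_2$ and $\|(1-R)Z\|_2$ is at most $C/K$.

Let $J$ be optimal, and put $t=\|u_g-\mathbb E[u_g|J]\|_2$. Write $Ru_g=\beta u_g+(R-\beta)u_g$. The second term is orthogonal to $u_g$ in $L^2$, so

$$\|\mathbb E[Ru_g|J]\|_2^2\le\beta^2(1-t^2)+Ct/K+C/K^2 .$$

The bound $\chi\ge\pi/3$ gives

$$\|\mathbb E[RZ/\sqrt r\,|J]\|_2\le\sqrt{3/\pi}\;t+C/K .$$

Optimality gives $\|\mathbb E[X|J]\|_2^2\ge\|\mathbb E[X|g]\|_2^2=\beta^2$. Combining the three inequalities,

$$(\beta^2-3/\pi)\,t^2\le Ct/K+C/K^2 .$$

So $t\le C/K$ for large $K$.

Let $\phi(j)$ be the index of a vector $u_k$ nearest to $\mathbb E[u_g|J=j]$. Then

$$p:=\mathbb P(\phi(J)\ne g)\le4t^2\le C/K^2 .$$

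For large $K$ we have $p<1/K$, so $\phi$ is a permutation. Relabel so that it is the identity. Since $|X|=1$, centroid $k$ of $J$ is within $CKp$ of $c_k=(\beta u_k,0)$.

On the event $g=k$, for every $l\ne k$,

$$|X-c_l|^2-|X-c_k|^2=\beta R\,|u_k-u_l|^2\ge R/2 .$$

An optimal labeling almost surely selects a nearest centroid. Therefore $J\ne g$ implies $R\le CKp$. As $\mathbb ER^{-4}\le6$, Markov's inequality gives

$$p\le CK^4p^4\le CK^{-2}p .$$

For large $K$ this forces $p=0$. Every optimal labeling is thus a permutation of $g$, and Lemma 3 completes the proof. ∎
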